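\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand\RR{\mathbb{R}}
\newcommand\sgn{\operatorname{sgn}}
\newcommand\Jh{J_{\rm h}}

\title{A One-Step Lyapunov Proof of ChatMPC Convergence under Decoupled Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
ChatMPC tunes a model predictive controller from a user's directional feedback, multiplying a step size by $\gamma\in(0,1)$ whenever the direction reverses. The main theorem of Miyaoka, Inoue, and Maestre bounds the parameter error after $\tau$ prompts by $\alpha\gamma^{\tau/\lceil 1/\gamma\rceil}$ when the user reports the gradient signs of a convex objective. We replace their analysis of the reversal times by a single one-step Lyapunov inequality. Our proof gives the same rate, which is sharp, for all initial data, provided that the sign of each partial derivative depends only on its own parameter. This condition is automatic for one parameter and for separable objectives, and the original proof relies on it without assuming it. It cannot simply be dropped: we exhibit a strongly convex quadratic in two variables for which no exponential bound holds. The theorem as printed is therefore false for coupled parameters.
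\end{abstract}

\section{Introduction}

Users of a control system can often say in which direction its behavior should change, but not by how much. The ChatMPC framework~\cite{Miyaoka25}, first outlined in~\cite{Miyaoka23}, extracts such directions from natural language and turns them into parameter updates for model predictive control (MPC). Its main guarantee \cite[Theorem~1]{Miyaoka25} is that the parameter approaches the user's preferred value exponentially fast.

The update rule belongs to a long line of methods that shorten the step after a change of sign. Examples include Kesten's stochastic approximation scheme~\cite{Kesten58}, adaptive delta modulation~\cite{Jayant70}, and Rprop~\cite{Riedmiller93}. Sign information has known limits, and counterexamples for other forms of sign descent appear in~\cite{Karimireddy19, Li21}. A sign consistency condition also plays a role in the recent box-splitting method of~\cite{Anikin26}.

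For the ChatMPC bound itself, the only earlier proof known to us is that of~\cite{Miyaoka25}. It introduces the sequence of times at which the error changes sign, or \emph{flips}. It then bounds the error at those times, the gaps between them, and the error within each gap. Finally, it computes the first flip time and counts the flips up to a given iteration.

In this note, we show that none of this bookkeeping is needed. With $\rho=\gamma^{1/\lceil1/\gamma\rceil}$, the function
\begin{equation*}
V=\eta\,\rho^{-\lceil |e|/\eta\rceil}
\end{equation*}
of a nonzero scalar error $e$ and the step size $\eta$ contracts by the factor $\rho$ at every iteration. The observation that an overshoot is smaller than the step causing it is already used in~\cite{Miyaoka25}. Potentials that penalize a mismatch between error and step size are known from the analysis of evolution strategies~\cite{Correa16, Akimoto18}. Our contribution is this particular $V$, which yields the exact rate. The proofs below use no result from the cited works.

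One qualification is essential. We do not prove \cite[Theorem~1]{Miyaoka25} as printed for several parameters, because that statement is false. The original proof passes from one parameter to several by asserting that the components evolve independently, which convexity does not imply. We state this independence as an assumption, so our theorem covers the whole scalar statement and the vector case in which that reduction is valid. We then give a counterexample without the assumption.

Section~\ref{S:Loop} recalls the personalization loop. Section~\ref{S:Convergence} contains the proof and applies the same inequality to users with a tolerance. Section~\ref{S:Examples} shows that the rate is sharp and gives the counterexample. Section~\ref{S:Conclusion} summarizes the results.

\section{The Personalization Loop}\label{S:Loop}

The plant and the MPC controller influence the parameter only through the user's feedback. It therefore suffices to describe the interpreter and the user.

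\subsection{Interpreter}

At iteration $\tau\in\{0,1,\ldots\}$, the interpreter converts a prompt into an update marker $s(\tau)\in\{-1,0,+1\}^q$. The parameter $\theta(\tau)\in\RR^q$ and the step sizes $\eta(\tau)$ then obey
\begin{align}
\theta_i(\tau+1)&=\theta_i(\tau)+s_i(\tau)\,\eta_i(\tau),\label{E:Theta}\\
\eta_i(\tau+1)&=\begin{cases}
\gamma\,\eta_i(\tau), & s_i(\tau+1)\,s_i(\tau)=-1,\\
\eta_i(\tau), & \text{otherwise},
\end{cases}\label{E:Eta}
\end{align}
for $i=1,\ldots,q$. The decay rate $\gamma\in(0,1)$ and the initial values $\theta(0)=\theta_0\in\RR^q$ and $\eta(0)=\eta_0\in(0,\infty)^q$ are arbitrary.

\subsection{User}

The user has a preferred parameter $\theta^*$, and $e(\tau)=\theta(\tau)-\theta^*$ denotes the error. The assumptions of the next section specify how the markers depend on the current parameter. Throughout, $\sgn$ acts on each component, $\sgn 0=0$, and
\begin{equation*}
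C=\lceil\gamma^{-1}\rceil,\qquad
\rho=\gamma^{1/C},\qquad
D_i=\lceil |e_i(0)|/\eta_{0,i}\rceil .
\end{equation*}

\section{Convergence of the Personalization Loop}\label{S:Convergence}

This section treats the two user models of~\cite{Miyaoka25} in turn.

\subsection{Exponential Convergence Analysis}

The first assumption is the hypothesis of \cite[Theorem~1]{Miyaoka25}. The second is the independence used in its proof.

\begin{assumption}[Gradient Oracle]\label{A:Oracle}
The markers are $s(\tau)=-\sgn\nabla\Jh(\theta(\tau))$, where $\Jh:\RR^q\to\RR$ is a differentiable convex function whose only minimizer is $\theta^*$.
\end{assumption}

\begin{assumption}[Decoupled Feedback]\label{A:Decoupled}
For each $i$, the sign of $\partial_i\Jh(\theta)$ depends only on $\theta_i$.
\end{assumption}

Assumption~\ref{A:Decoupled} is no restriction when $q=1$. In any dimension, it holds for separable objectives $\Jh(\theta)=\sum_iJ_i(\theta_i)$.

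\begin{theorem}[Exponential Convergence]\label{T:Main}
Under Assumptions~\ref{A:Oracle} and~\ref{A:Decoupled}, for all $\tau\ge0$,
\begin{equation}
\|\theta(\tau)-\theta^*\|_2\le\alpha\,\gamma^{\tau/C},
\label{E:Main}
\end{equation}
where $\alpha=(\sum_i\alpha_i^2)^{1/2}$ and $\alpha_i=\eta_{0,i}\,\rho^{-D_i}/(1-\rho)$.
\end{theorem}

\begin{proof}
By Assumption~\ref{A:Decoupled}, the sign of $\partial_i\Jh$ can be read on the $i$-th coordinate line through $\theta^*$. There $\Jh$ is convex and is minimized only at $\theta_i^*$, so $s_i=-\sgn e_i$.

Fix $i$ and $\tau$, and drop the index $i$. We prove $|e(\tau)|\le\alpha_i\rho^\tau$, which gives \eqref{E:Main} on taking norms. A zero error stays zero, so we may assume that $e(0),\ldots,e(\tau)$ are nonzero. Set
\begin{equation*}
n=\lceil |e|/\eta\rceil\ge1,\qquad V=\eta\,\rho^{-n}.
\end{equation*}
Writing $^+$ for the next value, each of the first $\tau$ steps satisfies
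\begin{equation}
V^+\le\rho V.
\label{E:Lyapunov}
\end{equation}
Indeed, there are two cases.
\begin{enumerate}
\item If $e$ keeps its sign, then $\eta^+=\eta$ and $|e^+|=|e|-\eta$. Thus $n^+=n-1$ and $V^+=\rho V$.
\item If $e$ changes sign, then $\eta^+=\gamma\eta$ and $|e|+|e^+|=\eta$. Thus $n=1$, $n^+\le C$, and $V^+\le\gamma\eta\rho^{-C}=\eta=\rho V$.
\end{enumerate}
Since $n\rho^n\le1+\rho+\cdots+\rho^{n-1}\le1/(1-\rho)$, we also have $|e|\le n\eta=n\rho^nV\le V/(1-\rho)$. Hence
\begin{equation*}
|e(\tau)|\le\frac{V(\tau)}{1-\rho}\le\frac{V(0)}{1-\rho}\,\rho^\tau=\alpha_i\rho^\tau.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The update rule in~\cite{Miyaoka25} allows a different decay rate $\gamma_i$ for each component, although the theorem there is written with a single $\gamma$. The proof above applies unchanged to component $i$ with $\rho_i=\gamma_i^{1/\lceil1/\gamma_i\rceil}$ in place of $\rho$, and gives $\|e(\tau)\|_2\le\alpha(\max_i\rho_i)^\tau$.
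\end{remark}

\subsection{Finite-Time Convergence Analysis}

Inequality \eqref{E:Lyapunov} also handles a user who tolerates small errors. We state this model component by component, which is how the proof of \cite[Theorem~2]{Miyaoka25} uses it.

\begin{assumption}[Componentwise Tolerance]\label{A:Tolerance}
There are tolerances $\epsilon_i>0$ such that $s_i(\tau)=-\sgn e_i(\tau)$ when $|e_i(\tau)|>\epsilon_i$, and $s_i(\tau)=0$ otherwise.
\end{assumption}

\begin{theorem}[Finite-Time Convergence]\label{T:Finite}
Under Assumption~\ref{A:Tolerance}, all components are within tolerance and the feedback stops from iteration $\max_i(D_i+CM_i)$ onward, where
\begin{equation*}
M_i=\max\left\{0,\left\lceil\log_{1/\gamma}\frac{\eta_{0,i}}{2\epsilon_i}\right\rceil\right\}.
\end{equation*}
\end{theorem}

\begin{proof}
Fix a component, drop its index, and suppose that $|e(\tau)|>\epsilon$. A component within tolerance never moves again, so $|e|>\epsilon$ and $s=-\sgn e\neq0$ at all iterations up to $\tau$. The proof of \eqref{E:Lyapunov} needs nothing more, and so $V(\tau)\le\eta_0\rho^{\tau-D}$.

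A step of size $\gamma^M\eta_0\le2\epsilon$ cannot carry the error across the whole interval $[-\epsilon,\epsilon]$. The step size has therefore not fallen below this value, and $V(\tau)>\eta(\tau)\ge\eta_0\rho^{CM}$. Comparing the two bounds gives $\tau<D+CM$.
\end{proof}

\begin{remark}
This is the bound of \cite[Theorem~2]{Miyaoka25} with two corrections. First, the logarithm is taken to base $1/\gamma$ and truncated at zero, since with base $\gamma$ it is negative for small tolerances. Second, the term $D_i$ is added. Some dependence on $\theta_0$ is unavoidable, because component $i$ needs at least $(|e_i(0)|-\epsilon_i)/\eta_{0,i}$ updates.
\end{remark}

\section{Sharpness and a Counterexample}\label{S:Examples}

This section computes two trajectories exactly. The first shows that the rate in Theorem~\ref{T:Main} cannot be improved, and the second shows that Assumption~\ref{A:Decoupled} cannot be omitted. Neither is needed for the proofs above.

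\subsection{Sharpness of the Rate}

\begin{proposition}[Sharp Rate]\label{P:Sharp}
Let $q=1$ and $\gamma\in(0,1)$, and let Assumption~\ref{A:Oracle} hold. If $e(0)=C\eta_0/(1+\gamma)$, then $e(kC)=(-\gamma)^ke(0)$ for all integers $k\ge0$.
\end{proposition}

\begin{proof}
Since $\gamma(C-1)<1$, we have $(C-1)\eta_0<e(0)<C\eta_0$. The error therefore first changes sign at iteration $C$, where $e(C)=e(0)-C\eta_0=-\gamma e(0)$ and $\eta(C)=\gamma\eta_0$. This is the initial state reflected and scaled by $\gamma$, so the pattern repeats.
\end{proof}

\subsection{Failure for Coupled Parameters}

\begin{proposition}[No Exponential Bound]\label{P:Counter}
Let $q=2$, $\gamma=1/3$, $\theta_0=(117,123)$, $\eta_0=(60,20)$, and
\begin{equation*}
\Jh(\theta)=\tfrac12\,\theta^\top Q\theta,\qquad
Q=\begin{bmatrix}11&-9\\-9&11\end{bmatrix}.
\end{equation*}
This objective is strongly convex with $\theta^*=0$. With the markers of Assumption~\ref{A:Oracle}, at the iterations $\tau_k=2^k+k-1$, $k\ge1$,
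\begin{equation}
\|\theta(\tau_k)-\theta^*\|_2\ge120\sqrt2\,(2/3)^k\ge1/\tau_k .
\label{E:Slow}
\end{equation}
In particular, the error admits no bound $\alpha\lambda^\tau$ with $\lambda\in(0,1)$.
\end{proposition}

\begin{proof}
The eigenvalues of $Q$ are $2$ and $20$, which gives strong convexity. We follow the gradient $g=Q\theta$. For an integer $m\ge1$ and a real $h>0$, say that the loop is in state $S(m,h)$ if
\begin{equation*}
g=h\,(24m-15,\;15),\qquad \eta=h\,(3,\;1),
\end{equation*}
possibly after exchanging the two coordinates. This exchange preserves both $\Jh$ and the update rule. The initial state is $S(1,20)$, because $Q\theta_0=(180,300)$.

We claim that $S(m,h)$ leads to $S(2m,h/3)$ in $m+1$ steps. While both entries of $g$ are positive, a step adds $-h(3,1)$ to $\theta$, and hence $h(-24,16)$ to $g$. This happens exactly $m$ times. The first entry has then changed sign, and
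\begin{equation*}
g=h\,(-15,\;16m+15),\qquad \eta=h\,(1,\;1).
\end{equation*}
The next step adds $h(1,-1)$ to $\theta$, and hence $h(20,-20)$ to $g$. The first entry changes sign again and the second stays positive, so
\begin{equation*}
g=\tfrac h3\,(15,\;48m-15),\qquad \eta=\tfrac h3\,(1,\;3).
\end{equation*}
This is $S(2m,h/3)$, as claimed.

By induction, the state at iteration $\sum_{j=0}^{k-1}(2^j+1)=\tau_k$ is $S(2^k,20\cdot3^{-k})$. In that state,
\begin{equation*}
\theta_1+\theta_2=\tfrac12(g_1+g_2)=12mh=240\,(2/3)^k .
\end{equation*}
Now \eqref{E:Slow} follows from $\|\theta\|_2\ge(\theta_1+\theta_2)/\sqrt2$ and $\tau_k\ge2^k$.
\end{proof}

\section{Conclusion}\label{S:Conclusion}

Under decoupled feedback, the exponential convergence of ChatMPC follows from one inequality, $V^+\le\rho V$, checked in two cases. The resulting rate is sharp, and the same inequality gives a corrected finite-time bound for users with componentwise tolerances.

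Convexity of the user's objective alone does not give exponential convergence. With coupled parameters, the feedback can reverse far from $\theta^*$, and the step sizes can then shrink faster than the error. An exponential guarantee for all such users would require a different update rule.

\begin{thebibliography}{10}

\bibitem{Miyaoka25}
Y.~Miyaoka, M.~Inoue, and J.~M. Maestre, ``Chat-driven reconfiguration of model predictive control,'' arXiv:2508.16913, 2025.

\bibitem{Miyaoka23}
Y.~Miyaoka, M.~Inoue, and T.~Nii, ``ChatMPC: Natural language based MPC personalization,'' arXiv:2309.05952, 2023.

\bibitem{Kesten58}
H.~Kesten, ``Accelerated stochastic approximation,'' \emph{Ann. Math. Statist.}, vol.~29, pp.~41--59, 1958.

\bibitem{Jayant70}
N.~S. Jayant, ``Adaptive delta modulation with a one-bit memory,'' \emph{Bell Syst. Tech. J.}, vol.~49, pp.~321--342, 1970.

\bibitem{Riedmiller93}
M.~Riedmiller and H.~Braun, ``A direct adaptive method for faster backpropagation learning: The RPROP algorithm,'' in \emph{Proc. IEEE Int. Conf. Neural Networks}, pp.~586--591, 1993.

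\bibitem{Karimireddy19}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' arXiv:1901.09847, 2019.

\bibitem{Li21}
X.~Li, K.-Y. Lin, L.~Li, Y.~Hong, and J.~Chen, ``On faster convergence of scaled sign gradient descent,'' arXiv:2109.01806, 2021.

\bibitem{Anikin26}
A.~Anikin, A.~Gornov, T.~Zarodnyuk, and A.~Gasnikov, ``Greedy sign-based box splitting: Exact solvable classes, sharp thresholds and order-oracle complexity,'' arXiv:2609.37444, 2026.

\bibitem{Correa16}
C.~R. Correa, E.~F. Wanner, and C.~M. Fonseca, ``Lyapunov design of a simple step-size adaptation strategy based on success,'' in \emph{Parallel Problem Solving from Nature}, pp.~101--110, 2016.

\bibitem{Akimoto18}
Y.~Akimoto, A.~Auger, and T.~Glasmachers, ``Drift theory in continuous search spaces: Expected hitting time of the (1+1)-ES with 1/5 success rule,'' in \emph{Proc. GECCO}, 2018; corrected version, arXiv:1802.03209.

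\end{thebibliography}

\end{document}
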